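\documentclass[smallextended,envcountsame]{svjour3}
\smartqed
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bl}{Bl}

\begin{document}
\title{The Maximal Cosine Measure of Positive Spanning Sets with at Most $(1+c)n$ Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The cosine measure of a positive spanning set governs the convergence guarantees of direct search methods. However, the best positive bases of intermediate size in $\R^n$ are not known in general. In this paper, the maximal cosine measure is determined for every size $s$ with $n+1\le s\le(1+c)n$, where $c>0$ is an absolute constant. The optimum is taken over all positive spanning sets, and it is attained only by mutually orthogonal regular simplices of nearly equal dimensions. This proves the sphere covering conjecture of B\"or\"oczky and Wintsche for a positive proportion of all sizes. The main tool is a new theorem that produces a random point of a polytope with an explicitly prescribed covariance matrix.
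\end{abstract}

\section{Introduction}

Positive bases go back to Davis \cite{Davis}. In derivative-free optimization they supply the polling directions of direct search, and the guarantees of these methods improve as the cosine measure of the directions grows \cite{DVZ,KLT}. It is therefore natural to ask which $s$ directions in $\R^n$ have the largest cosine measure.

A positive basis has size $n+1\le s\le 2n$, and N{\ae}vdal \cite{Naevdal} answered the question for positive bases of the two extreme sizes. Hare and Jarry-Bolduc \cite{HJ} gave an algorithm that computes the cosine measure exactly, and proposed the intermediate sizes as a problem that it might help to solve. The optimum within a structured subclass of positive bases was later found in \cite{HJP}. The question for general sizes is still listed as open in \cite{FS}.

For arbitrary positive spanning sets, the question is equivalent to covering the sphere with $s$ equal caps of least radius \cite{DVZ}. B\"or\"oczky and Wintsche \cite{BW} settled $s=n+2$. They conjectured that, for $s\le2n$, the optimum consists of $s-n$ mutually orthogonal regular simplices of nearly equal dimensions. The case $s=2n$ was proved for $n=4$ in \cite{DLMZ}, for antipodal sets in \cite{Borodachov}, and recently in full by Ivanov \cite{Ivanov}. Between $n+2$ and $2n$, Tikhomirov \cite{Tikhomirov} determined the optimal value up to a constant factor.

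This paper proves the conjecture, with uniqueness, whenever $s\le(1+c)n$ for an absolute constant $c>0$. The optimal sets are positive bases, so the question in \cite{HJ} is answered for these sizes as well. The proof rests on a one-sided counterpart of a theorem of Ball and Prodromou \cite{BP} on sections of the cube. As a by-product, the cosine measure is at most $\sqrt{s-n}/n$ for every $s$. The conjecture is not settled here for all sizes.

Section \ref{sec:prel} collects definitions and a normal form for positive spanning sets. Section \ref{sec:main} states the main theorem, proves the covariance theorem, and derives a bound on the cosine measure from it. Section \ref{sec:rigid} proves the main theorem. Section \ref{sec:concl} describes what remains open.

\section{Preliminaries}\label{sec:prel}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The entrywise product is $\circ$; by Schur's theorem it preserves positive semidefiniteness. For a vector $v$ and an index set $J$, write $v[J]=\sum_{j\in J}v_j$. All random variables take finitely many values.

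\begin{definition}[Positive spanning set and cosine measure]
A set $\Pe^n_s=\begin{bmatrix}d_1&\cdots&d_s\end{bmatrix}$ of nonzero vectors is a positive spanning set if its nonnegative combinations fill $\R^n$. It is a positive basis if no proper subset has this property. Its cosine measure is
$$\cm(\Pe^n_s)=\min_{\|u\|=1}\max_j\frac{u^\top d_j}{\|d_j\|}.$$
\end{definition}

Throughout, the $d_j$ are normalized to be unit vectors, and $k=s-n$.

\begin{proposition}\cite[Theorem 3.2 and Lemma 3.3]{HS}
For a positive spanning set, $P=\{x\in\R^n:d_j^\top x\le1\text{ for all }j\}$ is bounded, and $\cm(\Pe^n_s)=1/\rho$, where $\rho=\max_{x\in P}\|x\|$.
\end{proposition}

\begin{definition}[Balanced positive basis]
Let $1\le k\le n$ and $\ell=\lfloor n/k\rfloor$. Split $\R^n$ into $k$ mutually orthogonal subspaces of dimensions $n_1,\dots,n_k\in\{\ell,\ell+1\}$. In each, take the vertices of a regular simplex inscribed in the unit sphere. The resulting $n+k$ vectors form a balanced positive basis.
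\end{definition}

For a balanced positive basis, $P$ is a product of regular simplices with inradius $1$ and circumradii $n_g$. Hence $\rho^2$ equals
$$\sigma:=\sum_{g=1}^k n_g^2=(2\ell+1)n-\ell(\ell+1)k.$$

\begin{definition}[Weighted projection]
A matrix $A=\begin{bmatrix}a_1&\cdots&a_s\end{bmatrix}$ is pointed if its kernel contains no nonzero nonnegative vector. For $w\ge0$ and $W=\Diag(w)$, let $R(w)$ be the orthogonal projection onto the range of $W^{1/2}A^\top$. Let $r(w)$ be its diagonal, and put
$$S(w)=W^{1/2}(I-R(w))W^{1/2}.$$
\end{definition}

Note that $AS(w)=0$ and $w_j-S(w)_{jj}=w_jr_j(w)$.

\begin{lemma}\label{lem:weights}
Let $A$ be pointed.
\begin{itemize}
\item[i.] The map $S$ is continuous and nondecreasing in the semidefinite order. If $y\ge0$ ranges over a bounded set, then so do the $w\ge0$ satisfying $w_jr_j(w)\le y_j^2$ for all $j$.
\item[ii.] Let $y>0$ and $0<L\le\infty$. There is a finite $w$ with $0<w_j\le L$ and $w_jr_j(w)\le y_j^2$ for all $j$, where the last inequality is an equality unless $w_j=L$.
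\end{itemize}
\end{lemma}
\begin{proof}
The formula $v^\top S(w)v=\min_x\sum_jw_j(v_j-a_j^\top x)^2$ shows that this function of $w$ is nondecreasing, homogeneous and upper semicontinuous. For each $\eta>0$, all $w'\geq 0$ near $w$ satisfy $w'\ge(1-\eta)w$, which gives lower semicontinuity.

If $w_jr_j(w)\le y_j^2$ for all $j$, then $W-S(w)\succeq0$ gives $|S(w)_{ij}|\le y_iy_j$ for $i\ne j$. By Gordan's theorem the range of $A^\top$ contains a positive vector. Since $S(w)$ annihilates it, the diagonal of $S(w)$ is bounded too, and so is $w$.

For (ii), maximize $\sum_jw_j$ over the compact set given by $0\le w_j\le L$ and $w_j-S(w)_{jj}\le y_j^2$. If both upper bounds were strict for some $j$, then $w_j$ could be increased, by continuity and monotonicity. \qed
\end{proof}

The next normal form combines two classical ideas: the Gale diagram of a positive spanning set \cite{Shephard} and the $\ell_1$ position of Lewis \cite{Lewis}.

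\begin{lemma}\label{lem:normal}
For every positive spanning set there are numbers $q_j\in(0,1]$ and a pointed matrix of unit vectors $a_j\in\R^k$ such that $\sum_jq_ja_ja_j^\top=I$ and
$$T:=\Big\{t\ge0:\sum_j(t_j-q_j)a_j=0\Big\}=\big\{\big(q_j(1-d_j^\top x)\big)_{j=1}^s:x\in P\big\}.$$
In particular, $r(q)=q$, $\sum_jq_j=k$ and $\sum_j(1-q_j)=n$.
\end{lemma}
\begin{proof}
Take a $k\times s$ matrix with columns $\tilde a_j$ whose kernel is $\{(d_j^\top x)_j:x\in\R^n\}$. It is pointed because the $d_j$ positively span. Lemma \ref{lem:weights} with $y=\one$ and $L=\infty$ gives $w$ with $w_jr_j(w)=1$. Put $q_j=1/w_j$, $M=\sum_jw_j\tilde a_j\tilde a_j^\top$ and $a_j=w_jM^{-1/2}\tilde a_j$. Then $\|a_j\|^2=w_jr_j(w)=1$, and the other claims follow by substitution. \qed
\end{proof}

\section{Main results}\label{sec:main}

The goal of the paper is the following theorem.

\begin{theorem}\label{thm:main}
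There is an absolute constant $c>0$ such that, whenever $n+1\le s\le(1+c)n$, every positive spanning set of $\R^n$ of size $s$ satisfies
$$\cm(\Pe^n_s)\le\frac{1}{\sqrt{(2\ell+1)n-\ell(\ell+1)(s-n)}},\qquad \ell=\Big\lfloor\frac n{s-n}\Big\rfloor.$$
Equality holds if and only if $\Pe^n_s$ is a balanced positive basis.
\end{theorem}

An upper bound on the cosine measure requires a point of $P$ far from the origin. Such points come from the next theorem.

\begin{theorem}[Covariance theorem]\label{thm:cov}
Let $A$ be pointed, and let $y,w\ge0$ satisfy $w_jr_j(w)\le y_j^2$ for all $j$. Then there is a random vector $t\ge0$ with $At=Ay$, mean $y$ and covariance matrix $S(w)$.
\end{theorem}

For $w=\one$, this says that the projection onto $\ker A$ is the covariance of a centred random vector $z$ with $z_j\ge-\sqrt{r_j(\one)}$. Ball and Prodromou \cite{BP} proved that every subspace carries a random vector with $|z_j|\le1$ whose second moment matrix dominates the projection onto that subspace.

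\begin{proof}
It may be assumed that $w_jr_j(w)=y_j^2$, since $y$ can be decreased and the difference added back to $t$. Let $F=\{x\ge0:Ax=Ay\}$, which is compact. Suppose the claim fails. Then $(y,yy^\top+S(w))$ can be strictly separated from the convex hull of $\{(x,xx^\top):x\in F\}$. So there is a polynomial $\varphi$ of degree at most two, with symmetric quadratic part $Q$, such that
$$\varphi<0\text{ on }F\qquad\text{and}\qquad\varphi(y)+\tr(QS(w))>0.$$
Choose a positive definite quadratic form $\psi$ so small that $\varphi+\psi<0$ on $F$. Maximize
\begin{equation}\label{eq:obj}
\varphi(x)+\psi(x)+\tr(QS(v))
\end{equation}
over all $x\in F$ and $v\ge0$ with $v_jr_j(v)=x_j^2$ for all $j$. This set is compact by Lemma \ref{lem:weights}. The maximum is positive, so $\tr(QS(v))>0$ at a maximizer $(x,v)$.

Delete the coordinates with $v_j=0$, where also $x_j=0$, and rescale the others so that $v=\one$. Write $R=R(\one)=VV^\top$ with $V^\top V=I$, and $\Pi=I-R$. A pointed matrix has no zero column, so $x_j^2=R_{jj}>0$. Define
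$$C_{ij}=\frac{R_{ij}}{x_ix_j},\qquad K=R\circ C.$$
Then $C\succeq0$ has unit diagonal, $K\succeq0$, and $I-K=\Pi\circ C\succeq0$.

The row sums of $\Pi\circ\Pi$ are $\Pi_{jj}<1$. Hence there is a vector $g$ that equals the diagonal of
$$Y=\Pi\,(Q+\Diag(g))\,\Pi.$$
For weights $v$ with $\Diag(v)=I+\Delta$ near $I$, put
$$H=\Diag(v)-S(v)=(I+\Delta)V(I+V^\top\Delta V)^{-1}V^\top(I+\Delta).$$
Since $S(v)=\Pi S(v)\Pi$ and $YV=0$,
\begin{equation}\label{eq:expand}
\tr(QS(v))=\sum_jg_jH_{jj}-\tr(YH)=\sum_jg_jH_{jj}-\zeta^\top(Y\circ C)\zeta+O(\|\zeta\|^3),
\end{equation}
where $\zeta=\Delta x$. At $\Delta=0$ this gives $\sum_jg_jx_j^2>0$. Therefore the largest eigenvalue $\lambda$ of $Y$ is positive, and $Y\preceq\lambda\Pi$. Let $z=\Pi z$ be a corresponding eigenvector.

Direct expansion gives $H_{jj}=x_j^2+2x_j((I-K/2)\zeta)_j+O(\|\zeta\|^2)$, and $I-K/2$ is invertible. By the inverse function theorem, for small $|\tau|$ there are weights with $H_{jj}=(x_j+\tau z_j)^2$ for all $j$. They satisfy $\zeta=\tau\zeta_0+O(\tau^2)$, where $z=(I-K/2)\zeta_0$. Together with $x+\tau z$, they form a feasible curve for \eqref{eq:obj}. By \eqref{eq:expand}, the coefficient of $\tau^2$ along this curve is
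\begin{align*}
\psi(z)+z^\top Yz-\zeta_0^\top(Y\circ C)\zeta_0
&\ge\psi(z)+\lambda\big(\|(I-K/2)\zeta_0\|^2-\zeta_0^\top(I-K)\zeta_0\big)\\
&=\psi(z)+\tfrac\lambda4\|K\zeta_0\|^2>0.
\end{align*}
This contradicts maximality. \qed
\end{proof}

From now on, the normal form of Lemma \ref{lem:normal} is used, and $\Pi=I-R(q)$.

\begin{definition}[Attainable matrix]
A matrix $N$ is attainable if there is a random $t\in T$ with $\E t=q$ and $\Cov(t)_{ij}=\sqrt{q_iq_j}\,(\Pi+N)_{ij}$.
\end{definition}

In this case $N=\Pi N\Pi\succeq-\Pi$ and $\E t_j^2=q_j(1+N_{jj})$. The attainable matrices form a compact convex set. It contains $0$, by Theorem \ref{thm:cov} with $y=w=q$.

\begin{proposition}\label{prop:bound}
For every attainable $N$ and all $h_1,\dots,h_s\ge0$,
$$\rho^2\ge\sum_j\big(2h_j(1-q_j)-q_jh_j^2\big)+\sum_jh_jN_{jj}-\big(\max_jh_j\big)\|N\|^2.$$
If equality holds with $N=0$, then $\sqrt{q_iq_j}\,h_j\,d_i^\top d_j=\Pi_{ij}$ for all $i,j$.
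\end{proposition}
\begin{proof}
Let $x\in P$ be the centred random point corresponding to $t$, and let $\Sigma=\E xx^\top$. Let $G$ have columns $\sqrt{q_j}d_j$, and put $H=\Diag(h)$. Then $\Pi+N=G^\top\Sigma G$. Polar decomposition gives $(\Pi+N)^{1/2}=G^\top\Sigma^{1/2}U$ for some $U$ of operator norm at most one. Hence
$$2\tr\big(H(\Pi+N)^{1/2}\big)\le\|\Sigma^{1/2}U\|^2+\|GH\|^2\le\rho^2+\sum_jq_jh_j^2.$$
Since $\sqrt{1+\lambda}\ge1+\lambda/2-\lambda^2/2$ for $\lambda\ge-1$, one has $2(\Pi+N)^{1/2}\succeq2\Pi+N-N^2$, and the inequality follows. Equality with $N=0$ forces $\Sigma^{1/2}U=GH$, so $G^\top GH=\Pi$. \qed
\end{proof}

\begin{corollary}\label{cor:all}
Every positive spanning set satisfies $\cm(\Pe^n_s)\le\sqrt{s-n}/n$. A balanced positive basis attains this bound when $s-n$ divides $n$.
\end{corollary}
\begin{proof}
Taking $N=0$ and $h_j=1/q_j-1$ gives
\begin{equation}\label{eq:base}
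\rho^2\ge\sum_j\frac{(1-q_j)^2}{q_j}\ge\frac{n^2}{k}.
\end{equation}
If $k$ divides $n$, then $\sigma=n^2/k$. \qed
\end{proof}

The case $s=2n$ of this corollary is Ivanov's theorem \cite{Ivanov}, which was proved by a different method.

\section{Rigidity}\label{sec:rigid}

In this section, fix a positive spanning set with $k\le n$ and $\rho^2\le\sigma$, and put $m=\ell+1$. The notation $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$.

\begin{definition}[Defect and clusters]
The defect is
$$\delta=\min\sum_jq_j\min_g\|a_j-e_g\|^2,$$
where the outer minimum is over orthonormal bases $e_1,\dots,e_k$ of $\R^k$. Fix a minimizing basis. The clusters are the disjoint sets $C_g=\{j:\|a_j-e_g\|\le1/2\}$, and $\mu_g=q[C_g]$. An index in no cluster is a stray. Put $b_j=e_g$ for $j\in C_g$, and $b_j=0$ for a stray.
\end{definition}

The plan is to show that $\delta=0$ when $m$ is large. Because clusters have integer sizes, the bound in Proposition \ref{prop:bound} with $N=0$ falls short of $\sigma$ by only $O(m\delta)$. A suitable attainable matrix will then improve that bound by at least a constant times $m^{3/2}\delta$.

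\begin{lemma}\label{lem:geom}
\begin{itemize}
\item[i.] One has $\sum_jq_j\|a_j-b_j\|^2\le4\delta$, $\mu_g\le2$ and $\sum_g|\mu_g-1|\le8\delta$.
\item[ii.] Take any list of the vectors $a_j$, with repetitions allowed, and weights $v\ge0$ on it. Put $J(v)_{ij}=\sqrt{v_iv_j}\,b_i^\top b_j$. Then
$$\|R(v)-J(v)\|^2\le\sum_g(v[C_g]-1)^2+2\sum_jv_j\|a_j-b_j\|^2.$$
\item[iii.] For an index set $B$, let $D_B(j)=\min_{i\in B}\|a_j-a_i\|^2$, with value $4$ if $B$ is empty. Then
$$\delta\le5\sum_jq_jD_B(j)+5\big||B|-k\big|.$$
\end{itemize}
\end{lemma}
\begin{proof}
The first claim of (i) is immediate. The second holds because $a_j^\top e_g\ge7/8$ on $C_g$ and $\sum_jq_j(a_j^\top e_g)^2=1$. For the third, use
$$\mu_g-1=\sum_jq_j\big((b_j^\top e_g)^2-(a_j^\top e_g)^2\big),\qquad\sum_g\big|(b_j^\top e_g)^2-(a_j^\top e_g)^2\big|\le2\|a_j-b_j\|^2.$$

For (ii), let $U_v$ have rows $\sqrt{v_j}b_j^\top$, so that $J(v)=U_vU_v^\top$. The matrix with rows $\sqrt{v_j}a_j^\top$ is annihilated by $I-R(v)$. Hence
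\begin{equation}\label{eq:U}
\|(I-R(v))U_v\|^2\le\sum_jv_j\|a_j-b_j\|^2.
\end{equation}
Now expand the square, using $\|R(v)\|^2\le k$, $\|J(v)\|^2=\sum_gv[C_g]^2$ and $\tr(R(v)J(v))=\sum_gv[C_g]-\|(I-R(v))U_v\|^2$.

In (iii), the case of empty $B$ is trivial. Otherwise assign each $j$ to a nearest $a_i$ with $i\in B$. This gives cells $F_i$ of mass $\nu_i=q[F_i]$. Put $c_i=\nu_i^{-1/2}\sum_{j\in F_i}q_ja_j$, with $c_i=0$ for an empty cell, and $x_i=\|c_i\|^2$. The Cauchy--Schwarz inequality gives $\sum_ic_ic_i^\top\preceq I$ and $x_i\le\min(1,\nu_i)$. Since the mean of a cell minimizes the weighted sum of squared distances, $\sum_ix_i\ge k-\sum_jq_jD_B(j)$. Discard cells, or add empty ones, until exactly $k$ remain. Then
$$\sum_i(1-x_i)\le\delta':=\sum_jq_jD_B(j)+\big||B|-k\big|.$$
Let $e_i'$ be the columns of the orthogonal polar factor of $C=\begin{bmatrix}c_1&\cdots&c_k\end{bmatrix}$. As $C^\top C\preceq I$, one has $c_i^\top e_i'=((C^\top C)^{1/2})_{ii}\ge x_i$. Thus $\sum_{j\in F_i}q_ja_j^\top e_i'\ge x_i^{3/2}$, and
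$$\delta\le\sum_i(2\nu_i-2x_i^{3/2})+4\Big(k-\sum_i\nu_i\Big)=2\sum_i(1-x_i^{3/2})+2\sum_i(1-\nu_i)\le5\delta'.$$
\qed
\end{proof}

Put $m_j=m$ if $j$ lies in a cluster with at most $m$ elements, and $m_j=m+1$ otherwise. Let $h_j=m_j-1$, so that $m/2\le h_j\le m$.

\begin{lemma}\label{lem:count}
Every attainable $N$ satisfies
\begin{equation}\label{eq:budget}
\sum_jh_jN_{jj}-m\|N\|^2\lesssim m\delta.
\end{equation}
Moreover,
\begin{equation}\label{eq:q}
\sum_j\frac{(1-m_jq_j)^2}{q_j}\lesssim m\delta.
\end{equation}
\end{lemma}
\begin{proof}
Let $\beta=\sum_j(2h_j(1-q_j)-q_jh_j^2)$. Substituting $n=\sum_j(1-q_j)$ and $k=\sum_jq_j$ in the formula for $\sigma$ gives
\begin{equation}\label{eq:beta}
\beta-\sigma=\sum_{m_j=m}(mq_j-1)+\sum_{m_j=m+1}(1-(m+1)q_j).
\end{equation}
A cluster with at most $m$ elements contributes at least $m(\mu_g-1)$. Any other cluster has at least $m+1$ elements, and contributes at least $(m+1)(1-\mu_g)$. The strays have total mass at most $4\delta$. So $\beta\ge\sigma-12(m+1)\delta$, and \eqref{eq:budget} follows from Proposition \ref{prop:bound} and $\rho^2\le\sigma$. The left side of \eqref{eq:q} equals $\sum_j(1-q_j)^2/q_j-\beta$, so \eqref{eq:base} gives \eqref{eq:q}. \qed
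\end{proof}

The next lemma finds a random point of $T$ that is close to the indicator vector of a set of $k$ indices.

\begin{lemma}\label{lem:flat}
There are an attainable $N_0\succeq0$, realized by a random $t\in T$, and a fixed index set $\cE$ with the following properties. Here $B=\{j\notin\cE:t_j\ge1/2\}$, and $\xi$ is the indicator vector of $B$.
\begin{itemize}
\item[i.] $\tr N_0+\|N_0\|^2+|\cE|+m\,q[\cE]\lesssim\delta$. If $j\notin\cE$, then $\frac1{4m}\le q_j\le\frac2m$ and $(N_0)_{jj}\le\frac18$.
\item[ii.] The quantity $\omega=\sum_{j\in B}(t_j-1)^2+\sum_{j\notin B}t_j+\big||B|-k\big|$ satisfies $\E\omega\lesssim\delta/m$.
\item[iii.] $\Pr(j\in B)\le2q_j$ and $\E\sum_j(\xi_j-t_j)^2/q_j\lesssim\delta$.
\item[iv.] $\E\big\|\sum_{j\in B}a_ja_j^\top-I\big\|^2+\E\sum_g(|B\cap C_g|-1)^2\lesssim\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N_0$ maximize the left side of \eqref{eq:budget} among attainable $N\succeq0$. Comparison with $\lambda N_0$ for $\lambda<1$ gives $\sum_jh_j(N_0)_{jj}\ge2m\|N_0\|^2$. Hence \eqref{eq:budget} yields $\tr N_0+\|N_0\|^2\lesssim\delta$. Let $\cE$ consist of the indices that violate one of the bounds in the second sentence of (i). An index with $q_j\notin[\frac1{4m},\frac2m]$ contributes at least a constant times $m+m^2q_j$ to \eqref{eq:q}. At most $8\tr N_0$ other indices lie in $\cE$. This proves (i).

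Fix a value $t$ of positive probability, and let $F=\{j\notin\cE:t_j>0\}$. The vectors $z=\Pi z$ supported on $F$ form a space of dimension at least $|F|-k$. For such a $z$, splitting $t$ into the two points $(t_j\pm\tau\sqrt{q_j}z_j)_j$ shows that $N_0+\eta zz^\top$ is attainable for small $\eta>0$. Maximality gives $\|z\|^2\le4z^\top N_0z$. Summing over an orthonormal basis of the space yields
$$|F|-k\le4\sum_{j\in F}(N_0)_{jj}.$$
Put $\theta_j=1$ on $\cE$ and $\theta_j=4(N_0)_{jj}\le1/2$ elsewhere. Then both terms on the right of
$$\omega_0:=k+\sum_j(1-\theta_j)(t_j^2-2t_j)=\sum_{j\in F}(1-\theta_j)(t_j-1)^2+\Big(k-\sum_{j\in F}(1-\theta_j)\Big)$$
are nonnegative. It follows that $\sum_{j\in B}(t_j-1)^2\le2\omega_0$, that $|F\setminus B|\le8\omega_0$, and that $\big||B|-k\big|\le9\omega_0+2\sum_j\theta_jt_j$. Thus $\omega\lesssim\omega_0+\sum_j\theta_jt_j$. By (i), the expectation of the last expression is
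$$\sum_j(1-\theta_j)q_j(N_0)_{jj}+2\sum_j\theta_jq_j\lesssim\delta/m.$$
This proves (ii).

The first part of (iii) is Markov's inequality. In the second part, the indices outside $\cE$ contribute at most $4m\E\omega$, and those in $\cE$ contribute at most $|\cE|+\tr N_0$.

For (iv), let $u_j$ be vectors in a Euclidean space with $\sum_jq_ju_ju_j^\top\preceq2I$, and let $G$ be any linear map from $\R^k$ to that space. Write $\xi-q=(\xi-t)+(t-q)$. Apply (iii) to the first term, and the covariance formula and the argument for \eqref{eq:U} to the second. This gives
$$\E\Big\|\sum_j(\xi_j-q_j)u_j\Big\|^2\lesssim\delta+\tr N_0+\sum_jq_j\|u_j-Ga_j\|^2.$$
The choice $u_j=b_j$, $G=I$ bounds the second term in (iv), by Lemma \ref{lem:geom}(i). For the first term, take $u_j=a_ja_j^\top$ and $Ga=\sum_g(a^\top e_g)e_ge_g^\top$. This is allowed because $\sum_jq_j(a_j^\top Xa_j)^2\le\|X\|^2$ for every $X$, and it gives $\|u_j-Ga_j\|\le3\min_g\|a_j-e_g\|$. \qed
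\end{proof}

A new random point $t^*\in T$ is now built in three steps. Let $0<\epsilon\le1/12$. Implied constants do not depend on $\epsilon$ until it is fixed in Proposition \ref{prop:gain}.

\begin{enumerate}
\item \emph{Mix.} Take an independent copy $(t',B',\xi',\omega')$ of $(t,B,\xi,\omega)$. Keep two copies of every index $j$, carrying the values $t_j/3$ and $2t_j'/3$. Let $\cI$ be the disjoint union of $B$ and $B'$. Put $p_j=1/3$ on $B$ and $p_j=2/3$ on $B'$. For weights on $\cI$, the symbols $R$, $r$, $S$ and $J$ refer to the pointed list $(a_j)_{j\in\cI}$. Write $\Pi_p=I-R(p)$.

\item \emph{Perturb.} Given $t$ and $t'$, take a centred random $z\in[-1,1]^{\cI}$ with covariance $\Pi_p/2$. It exists by Theorem \ref{thm:cov}, applied with $y=w=\one$ to a matrix with kernel $\{(v,-v):v=\Pi_pv\}$. Add $\epsilon\sqrt{p_j}z_j$ to the value carried by $j\in\cI$, and call the result $y_j$. Put $u_j=p_j+\epsilon\sqrt{p_j}z_j$. Then $y>0$, $1/4\le u_j\le1$ and $\|y-u\|^2\le\omega+\omega'$.

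\item \emph{Spread.} Take weights $w$ on $\cI$ from Lemma \ref{lem:weights}(ii) with this $y$ and $L=9$. Use Theorem \ref{thm:cov} to replace $y$ by a nonnegative random vector with conditional mean $y$ and conditional covariance $S(w)$. Let $t_j^*$ be the sum of the values now carried by the two copies of $j$.
\end{enumerate}

Each step preserves the mean and the linear constraints, so $t^*\in T$ and $\E t^*=q$. Let $N^*$ be the corresponding attainable matrix. Define
$$\phi_j=y_j^2+w_j(1-r_j(w))-2y_j+r_j(w),\qquad\Phi=\sum_{j\in\cI}\phi_j,\qquad\Psi=\Phi+\omega+\omega'.$$

\begin{lemma}\label{lem:close}
Each $\phi_j$ is nonnegative, and
\begin{gather}
\|w-u\|^2+\|R(w)-R(u)\|^2+\|r(u)-u\|^2\lesssim\Psi,\label{eq:close}\\
\E\|R(p)-J(p)\|^2+\E\|R(u)-J(u)\|^2\lesssim\delta.\label{eq:block}
\end{gather}
\end{lemma}
\begin{proof}
Abbreviate $r_j=r_j(w)$. If $w_j<9$, then $y_j=\sqrt{w_jr_j}$ and $\phi_j=(\sqrt{w_j}-\sqrt{r_j})^2$. If $w_j=9$, then $y_j\ge\sqrt{w_jr_j}$ gives $\phi_j\ge(3-\sqrt{r_j})^2-1\ge3$. In both cases,
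$$(w_j-u_j)^2+(r_j-u_j)^2\lesssim\phi_j+(y_j-u_j)^2.$$
Let the columns of $V$ be an orthonormal basis of the range of $R(u)$. Multiplying row $j$ by $\sqrt{w_j/u_j}$ gives a basis of the range of $R(w)$. Hence
$$\|R(w)-R(u)\|^2=2\|(I-R(w))V\|^2\le2\sum_j\big(1-\sqrt{w_j/u_j}\big)^2\lesssim\|w-u\|^2.$$
These estimates give \eqref{eq:close}.

For $p$, the bound \eqref{eq:block} follows from Lemma \ref{lem:geom}(i), (ii) and Lemma \ref{lem:flat}(iii), (iv). For $u$, note in addition that $\sum_g(u[C_g]-p[C_g])^2=\epsilon^2\|U_p^\top z\|^2$. Its expectation is $\frac12\epsilon^2\E\|\Pi_pU_p\|^2\lesssim\delta$, by \eqref{eq:U}. \qed
\end{proof}

The central step is to show that a small $\Phi$ forces the vectors indexed by $B$ and $B'$ to pair off, which in turn forces a small defect.

\begin{proposition}\label{prop:gain}
There is an absolute choice of $\epsilon$ such that $\delta\lesssim\E\Phi$ whenever $m$ exceeds an absolute constant.
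\end{proposition}
\begin{proof}
Fix $t$ and $t'$. Write $R=R(p)$ and $r=r(p)$, and put
$$K_{ij}=\frac{R_{ij}^2}{\sqrt{p_ip_j}},\qquad\Lambda=\|r-p\|^2+\|\Pi_pK\|^2.$$

\emph{Step 1: bounding $\Lambda$.} Write $R_{ij}=v_i^\top v_j$ with $\sum_jv_jv_j^\top=I$. Put $X=\sum_jp_j^{-1/2}z_jv_jv_j^\top$. This matrix has operator norm at most $2$, and
$$r_j(u)=\frac{u_j}{p_j}\,v_j^\top(I+\epsilon X)^{-1}v_j,\qquad v_j^\top Xv_j=\sqrt{p_j}(Kz)_j,\qquad\|X\|^2=z^\top Kz.$$
Expand the inverse to first order. The remainder in coordinate $j$ is at most $2\epsilon^2\|Xv_j\|^2$, and $\sum_j\|Xv_j\|^4\le4\|X\|^2$. So \eqref{eq:close} gives
$$\sum_j\big(r_j-p_j-\epsilon\sqrt{p_j}(Kz)_j\big)^2\lesssim\Psi+\epsilon^4z^\top Kz.$$
Averaging over the centred vector $z$ yields $\Lambda\lesssim\epsilon^{-2}\E_z\Psi+\epsilon^2\tr(\Pi_pK)$.

Let $J=J(p)$, and let $i\sim j$ mean that $i$ and $j$ lie in one cluster. Then
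$$\tr(\Pi_pK)=\sum_{i,j}(\Pi_p)_{ij}\frac{(R-J)_{ij}^2}{\sqrt{p_ip_j}}+2\sum_{i\sim j}(\Pi_p)_{ij}R_{ij}-\tr(\Pi_pJ).$$
Since $\tr(\Pi_pR)=0$, the sum over $i\sim j$ is at most $\sum_{i\not\sim j}R_{ij}^2$. Also $\tr(\Pi_pJ)\ge0$. Thus $\tr(\Pi_pK)\le5\|R-J\|^2$, and \eqref{eq:block} gives
\begin{equation}\label{eq:Lambda}
\E\Lambda\lesssim\epsilon^{-2}\E\Psi+\epsilon^2\delta.
\end{equation}

\emph{Step 2: pairing.} Let $\one_j$ denote a coordinate vector of $\R^{\cI}$. For $j\in B'$ put $\eta_j=|r_j-2/3|+\|\Pi_pK\one_j\|$, so that $\sum_j\eta_j^2\le2\Lambda$. Call $j$ good if $\eta_j$ is below a sufficiently small absolute constant. All but $O(\Lambda)$ elements of $B'$ are good. For a good $j$, the identity $R^2=R$ and the $(j,j)$ entry of $\Pi_pK$ give
$$\sum_{i\ne j}R_{ij}^2=\frac29+O(\eta_j),\qquad\sum_{i\ne j}R_{ij}^2\,\frac{R_{ij}}{\sqrt{p_ip_j}}=\frac29+O(\eta_j).$$
So some $i\ne j$, called the partner of $j$, has $R_{ij}\ge(1-O(\eta_j))\sqrt{p_ip_j}$. By the first equation, $p_i=1/3$, $R_{ij}^2=2/9+O(\eta_j)$, and the remaining terms of that sum total $O(\eta_j)$. In particular $i\in B$. Different good indices have different partners, because $\sum_{j\ne i}R_{ij}^2\le1/4$.

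Put $f_j=\sqrt{2/3}\,\one_j+\sqrt{1/3}\,\one_i$ and $f_j'=\sqrt{1/3}\,\one_j-\sqrt{2/3}\,\one_i$. Over all good $j$, these vectors are orthonormal. The estimates above give $\|K\one_j-\sqrt{2/3}f_j\|\lesssim\eta_j$, and hence $\|\Pi_pf_j\|\lesssim\eta_j$. Since $\tr R\le k$,
\begin{equation}\label{eq:pairs}
\sum_{j\text{ good}}\|Rf_j'\|^2\le k-\sum_{j\text{ good}}\big(1-\|\Pi_pf_j\|^2\big)\lesssim\Lambda+\omega'.
\end{equation}

\emph{Step 3: returning to the defect.} Let $Z$ have columns $\sqrt{p_j}a_j$ for $j\in\cI$, and let $M=ZZ^\top$. Then $Zf_j'=\frac{\sqrt2}3(a_j-a_i)$, and $\E\|M-I\|^2\lesssim\delta$ by Lemma \ref{lem:flat}(iv). Let $\kappa\ge2$. Since $\lambda-\kappa\le(\lambda-1)^2/\kappa$ for all real $\lambda$, the matrix $Z^\top Z$ is dominated by $\kappa R$ plus a positive semidefinite matrix of trace at most $\|M-I\|^2/\kappa$. With \eqref{eq:pairs}, this gives
$$\sum_{j\in B'}D_B(j)\lesssim\kappa(\Lambda+\omega')+\|M-I\|^2/\kappa.$$
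Also $\sum_jt_j'D_B(j)\le2\sum_{j\in B'}D_B(j)+4\omega'$, because $t_j'\le2+(t_j'-1)^2$ and $D_B\le4$. By independence, $\E\sum_jt_j'D_B(j)=\E\sum_jq_jD_B(j)$. Lemma \ref{lem:geom}(iii), Lemma \ref{lem:flat}(ii) and \eqref{eq:Lambda} now yield
$$\delta\lesssim\kappa\epsilon^{-2}(\E\Phi+\delta/m)+\kappa\epsilon^2\delta+\delta/\kappa.$$
Choose $\kappa$ large, then $\epsilon$ small, and then $m$ large. All terms containing $\delta$ are absorbed on the left. \qed
\end{proof}

Fix this $\epsilon$. It remains to check that the gain $\Phi$ appears on the diagonal of $N^*$, and that $N^*$ is not too large.

\begin{proposition}\label{prop:star}
Put $\gamma_j=q_jN^*_{jj}=\E(t_j^*)^2-q_j$. Then
\begin{itemize}
\item[i.] $\sum_j\gamma_j\ge\E\Phi-O(\delta/m)$;
\item[ii.] $\gamma[F]\lesssim\delta$ whenever $F$ is a union of clusters and strays;
\item[iii.] $\|N^*\|^2\lesssim m\delta$ and $\sum_jq_j(N^*_{jj})^2\lesssim\delta$.
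\end{itemize}
\end{proposition}
\begin{proof}
For a vector or matrix indexed by $\cI$, a bar denotes its version indexed by $\{1,\dots,s\}$, obtained by adding copies of the same index and padding with zeros. Let $x$ be the conditional mean of $t^*$ given $t$, $t'$ and $z$. Then
\begin{equation}\label{eq:total}
\Cov(t^*)=\Cov(x)+\E\overline{S(w)},\qquad\Cov(x)=\tfrac59\Cov(t)+\tfrac12\epsilon^2\E\overline{S(p)}.
\end{equation}
Since $S(v)\preceq\Diag(v)$, $w\le9$ and $\Pr(j\in B)\le2q_j$, there is an absolute constant $c_1$ with
\begin{equation}\label{eq:upper}
0\preceq\Pi+N^*\preceq c_1I+N_0.
\end{equation}

For (i), write $\sum_j\gamma_j=\E\big(\|t^*\|^2-2\sum_jt_j^*+k\big)$. The square of $t_j^*$ is at least the sum of the squares of its two parts. Since $\sum_jr_j(w)\le k$, the parts in $\cI$, together with $k$, contribute at least $\E\Phi$. The other parts contribute at least $-2\E(\omega+\omega')$.

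For (ii), nonnegativity of $t^*$ gives $\gamma[C_g]\le\Var(t^*[C_g])+\mu_g(\mu_g-1)$. By \eqref{eq:U} and \eqref{eq:upper},
$$\sum_g\Var(t^*[C_g])=\tr\big(U_q^\top(\Pi+N^*)U_q\big)\le c_1\|\Pi U_q\|^2+2\tr N_0\lesssim\delta.$$
A stray has $\gamma_j\le c_1q_j+(N_0)_{jj}$. So (ii) follows from Lemma \ref{lem:geom}(i). Together, (i) and (ii) show that $\E\Psi\lesssim\delta$.

For (iii), write $X\approx Y$ if $\sum_{i,j}(X-Y)_{ij}^2/(q_iq_j)\lesssim m\delta$. The first claim is that $\Cov(t^*)\approx S(q)$. Let $\Bl(X)$ keep the entries of $X$ whose two indices lie in a common set $C_g\setminus\cE$, and replace the others by zero. Each such set has at most $8m$ elements. Lemma \ref{lem:geom} and Lemma \ref{lem:flat}(i) give
\begin{equation}\label{eq:Sq}
\Cov(t)\approx S(q)\approx\Diag(q)-\Bl(qq^\top).
\end{equation}

Suppose $X$ is a random matrix on $\cI$ with $\E\|X\|^2\lesssim\delta$. Then $\overline X$ vanishes on the rows and columns in $\cE$, and its row $i$ is nonzero with probability at most $4q_i$. Hence $(\E\overline X_{ij})^2/(q_iq_j)\le16m\,\E(\overline X_{ij})^2$, and so $\E\overline X\approx0$. By \eqref{eq:close}, $\|S(w)-S(u)\|^2\lesssim\Psi$. With \eqref{eq:block}, this observation gives
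\begin{equation}\label{eq:Sw}
\E\overline{S(w)}\approx\Diag(\E\bar u)-\Bl(\E\bar u\bar u^\top),\qquad
\E\overline{S(p)}\approx\Diag(\E\bar p)-\Bl(\E\bar p\bar p^\top).
\end{equation}

Next, $\bar u-x=\frac13(\xi-t)+\frac23(\xi'-t')$, so $\E\sum_j(\bar u_j-x_j)^2/q_j\lesssim\delta$. It follows that $\Diag(\E\bar p)=\Diag(\E\bar u)\approx\Diag(q)$, where each index in $\cE$ contributes exactly $1$ to the error. Outside $\cE$ one has $\E\bar u_j^2+\E x_j^2\lesssim q_j$. Applying the Cauchy--Schwarz inequality to each entry, and using the bound $8m$ on the block sizes, gives $\Bl(\E\bar u\bar u^\top)\approx\Bl(\E xx^\top)$. Substitution in \eqref{eq:total} yields
$$\Cov(t^*)\approx\big(\Cov(x)-\Bl(\Cov(x))\big)+\Diag(q)-\Bl(qq^\top).$$
By \eqref{eq:total}, \eqref{eq:Sq} and \eqref{eq:Sw}, the bracket is $\approx(\frac59+\frac12\epsilon^2)\big(\Diag(q)-\Bl(\Diag(q))\big)$. This is $\approx0$, because only $O(m\delta)$ indices are strays or lie in $\cE$. Thus $\Cov(t^*)\approx S(q)$.

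Finally, the indices outside $\cE$ contribute at most $\frac2m\|N^*\|^2$ to $\sum_jq_j(N^*_{jj})^2$. By \eqref{eq:upper}, those in $\cE$ contribute $O(q[\cE]+\|N_0\|^2)$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
A balanced positive basis has $\rho^2=\sigma$. So it suffices to show that, when $m$ exceeds an absolute constant, any positive spanning set with $\rho^2\le\sigma$ is a balanced positive basis. Since $m>n/k$, this determines $c$.

By Propositions \ref{prop:gain} and \ref{prop:star}(i), for large $m$ one has $\sum_j\gamma_j\ge c_2\delta$ with an absolute $c_2>0$. Write
$$\sum_jh_jN^*_{jj}=m(m+1)\sum_j\gamma_j-2m\sum_{m_j=m}\gamma_j+\sum_jh_j(1-m_jq_j)N^*_{jj}.$$
The middle term is at least $-O(m\delta)$, by Proposition \ref{prop:star}(ii). The last term is $O(m^{3/2}\delta)$, by the Cauchy--Schwarz inequality, \eqref{eq:q} and Proposition \ref{prop:star}(iii). Hence
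$$\sum_jh_jN^*_{jj}\ge c_2m^2\delta-O(m^{3/2}\delta).$$
Apply \eqref{eq:budget} to the attainable matrix $m^{-1/2}N^*$. Since $\|N^*\|^2\lesssim m\delta$, this gives $m^{3/2}\delta\lesssim m\delta$. Therefore $\delta=0$ for large $m$.

Now every $a_j$ equals some $e_g$, and every $\mu_g$ equals $1$. By \eqref{eq:q}, $q_j=1/m_j$, so the cluster containing $j$ has $m_j\in\{\ell+1,\ell+2\}$ elements. By \eqref{eq:beta}, $\beta=\sigma$. Thus equality holds in Proposition \ref{prop:bound} with $N=0$. Its equality condition gives $d_i^\top d_j=0$ for indices in different clusters, and $d_i^\top d_j=-1/(m_j-1)$ for distinct indices in one cluster. These are the inner products of a balanced positive basis. \qed
\end{proof}

\section{Conclusion and open directions}\label{sec:concl}

For $n+1\le s\le(1+c)n$, balanced positive bases have been shown to be the only positive spanning sets of size $s$ with maximal cosine measure. Equivalently, the least angular radius of $s$ equal caps covering the unit sphere of $\R^n$ is $\arccos(1/\sqrt\sigma)$, and the optimal covering is unique up to isometry. The constant $c$ has not been computed, and the value given by this proof is very small.

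The sizes left open by this paper are those with $cn<k<n$ for which $k$ does not divide $n$. Since $\sigma k/n^2\le1+1/(4\ell(\ell+1))$, Corollary \ref{cor:all} shows that balanced positive bases are within a factor $\sqrt{9/8}<1.061$ of optimal there too. The argument of Section \ref{sec:rigid} compares different powers of $m$, so closing this gap for small $\ell$ will require sharper estimates.

Another question is algorithmic. The proof of Theorem \ref{thm:cov} improves a point by moving along an eigenvector. It would be useful to know whether this leads to a deterministic polynomial-time method for finding a unit vector $u$ with $\max_ju^\top d_j\le\sqrt{s-n}/n$.

\end{document}
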